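# Subexponential Global Search for Nonlinear GMM in Index Models with Light-Tailed Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When spurious local minima are not assumed away, general guarantees for computing a nonlinear GMM estimator of $d$ parameters rest on searches of size exponential in $d$. We show that $\exp\{\sqrt d\,(\log d)^{O(1)}\}$ trials of a randomized Newton method, each of polynomial cost, suffice for a large class of models. The moments must depend on the parameter through a fixed number of linear indices and be smooth after conditioning on the regressors. The regressors need exponential tails and the instruments bounded second moments; their joint distribution is otherwise unrestricted. The parameter space is a ball, and all regularity constants are held fixed as $d$ grows. From a pilot sample of polynomial size, the trials locate, to any fixed accuracy, every stationary point of the population criterion that has a well-conditioned Hessian and is bounded away from the boundary. Correct specification is not required. Under uniform versions of the usual identification and moment conditions, and with a sample of polynomial size, a one-pass refinement is efficient. Examples show that gradient descent can need exponentially many random starts in this class, that the stationary points cannot be listed in polynomial time, and that bounded variance cannot replace the tail condition.

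**Keywords**: generalized method of moments, U-statistics, global optimization, curse of dimensionality, instrumental variable quantile regression

## 1. Introduction

The generalized method of moments (GMM) of Hansen (1982) estimates a parameter $\theta_o\in\mathbb R^d$ from $m$ restrictions $\mathbb E[g(z,\theta_o)]=0$. It does so by minimizing a sample analog of

$$Q(\theta)=\tfrac12\|g(\theta)\|^2,\qquad g(\theta)=\mathbb E[g(z,\theta)].\tag{1}$$

The statistical theory asks little of the shape of $Q$. The solution must be unique, and the Jacobian must have full rank there.

Computational guarantees have come in two kinds. The first kind rules out spurious stationary points. Forneron and Zhong (2023) do so through global rank conditions. Chen, Kim, Lee, Seo, Song, and Zhong (2026) obtain consistency of their stochastic approximation algorithm, SLIM, from a lower bound on the gradient away from the solution. When they relax that bound, they obtain convergence to some stationary point, which may be the wrong one.

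The second kind searches the parameter space, using a grid (Robinson, 1988), repeated starts with a stopping rule (Andrews, 1997), or a covering sequence (Forneron, 2023). Covering a ball at a fixed resolution takes $e^{\Omega(d)}$ points. Instrumental variable quantile regression (IVQR) illustrates the difficulty. Chernozhukov and Hansen (2006) use a grid over the endogenous coefficients, and Chen and Lee (2018) use mixed integer programming. Zhu (2018) shows that minimizing the sample criterion is NP-hard, but that a start in a fixed neighborhood of $\theta_o$ is enough for efficient estimation. The expensive step is reaching that neighborhood.

This paper shows that exhaustive search can be avoided without any condition on the landscape. We study moments of the form

$$g(z,\theta)=\rho(z,X\theta),\tag{2}$$

where $X$ is a $J\times d$ matrix of regressors and $J$ is fixed. Instrumental variable logit, probit, exponential, and quantile regression have this form. So does conditional logit with a fixed number of alternatives.

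Suppose that the regressors have exponential tails, that $\rho$ is smooth after conditioning on $X$, and that the parameter space is a ball. With the constants in these conditions fixed, the number of trials needed is

$$\exp\{C\sqrt d\,(\log d)^{C}\}.$$

These trials find every stationary point of $Q$ that has a well-conditioned Hessian and is bounded away from the boundary (Theorem 1 and Corollary 1). It follows that $Q$ has only subexponentially many such points. The classical rank condition makes $\theta_o$ one of them, and under the remaining classical conditions an efficient estimator follows (Theorem 2). To our knowledge, no $e^{o(d)}$ bound was previously available under these assumptions.

The method takes its cue from SLIM. That algorithm evaluates the two factors of the GMM gradient on independent batches of *observations*, as in a U-statistic. We evaluate every factor in Newton's iteration at an independent replica of the *parameter*. The iteration then converges in a norm in which a standard Gaussian vector has length $d^{1/4}$ instead of $d^{1/2}$. A start with correlation of order $d^{-1/4}$ with the solution is therefore good enough, and such a start can be guessed with probability $e^{-O(\sqrt d)}$.

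The closest earlier result that we know is due to Barak, Kothari, and Steurer (2017). Given a subspace that contains a rank-one matrix, they use sum-of-squares relaxations to find an approximate one in time $\exp\{\tilde O(\sqrt d)\}$. Remark 2 compares the two results. Work on learning multi-index models, such as Diakonikolas, Kane, and Ma (2026), addresses prediction under shape restrictions on the covariate distribution.

Several ingredients are borrowed. Amplification of a weakly correlated start is familiar from tensor principal component analysis (Richard and Montanari, 2014). The Gaussian shift argument resembles the covering arguments in Latała (2006). The inverse-free Newton iteration is due to Ulm (1967) and Hald (1975). Our norm is an instance of Pisier's (1996) operator Hilbert space norm, and Lemma 3 uses the Minkowski argument by which hypercontractive inequalities tensorize (Beckner, 1975).

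The paper is organized as follows. Section 2 describes the setting and the algorithm. Section 3 states the search guarantee, and Section 4 derives an efficient estimator. Section 5 gives examples that mark the limits of the result, and Section 6 concludes. Appendix A proves the main results, Appendix B states the supporting lemmas, and Appendix C proves them.

## 2. Decoupled Newton Search for Nonlinear GMM

### 2.1 Setting

The observations $z_1,z_2,\ldots$ are i.i.d. copies of $z$. The matrix $X=X(z)$ has rows $x_1',\ldots,x_J'$, and the known function $\rho(z,t)\in\mathbb R^m$ can be evaluated at any $t\in\mathbb R^J$. A fixed weighting matrix can be absorbed into $\rho$. The parameter space is $\Theta=\{\theta:\|\theta\|\le R\}$ with $R\ge2$. We take $d\ge3$ and write $p=d+m$.

We use $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear or multilinear map, and $\|\cdot\|_F$ for the Frobenius norm. Costs count real arithmetic operations, Gaussian draws, and evaluations of $\rho$.

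### 2.2 Algorithm

The algorithm first replaces $g$ by a polynomial. Take nodes $t_1,\ldots,t_S\in\mathbb R^J$ and polynomials $q_1,\ldots,q_S$ on $\mathbb R^J$ of degree at most $K$, where $K\ge2$. Lemma 1 supplies them, and they do not depend on $d$ or $m$. From a pilot sample of size $n_0$, form

$$\hat g(\theta)=\frac1{n_0}\sum_{i=1}^{n_0}\sum_{s=1}^S\rho(z_i,t_s)\,q_s(X_i\theta),\qquad \hat Q=\tfrac12\|\hat g\|^2,\qquad F=\nabla\hat Q.\tag{3}$$

The coefficients of $\hat g$ are sample averages and are computed once. The map $F$ is a polynomial of degree at most $D=2K-1$.

Any vector- or matrix-valued polynomial of degree at most $D$ can be written as $\Psi(\theta)=\sum_{k=0}^D\Psi_k[\theta,\ldots,\theta]$, with $\Psi_k$ symmetric and $k$-linear. Its *decoupled evaluation* at $y_1,\ldots,y_D$ is the U-statistic (Hoeffding, 1948)

$$\Psi\langle y_1,\ldots,y_D\rangle=\sum_{k=0}^D\binom Dk^{-1}\sum_{i_1<\cdots<i_k}\Psi_k[y_{i_1},\ldots,y_{i_k}].\tag{4}$$

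It equals $\Psi(\theta)$ when every $y_i$ equals $\theta$.

We now define random vectors $T_\ell$ and random matrices $H_\ell$ and $P_\ell$. They play the roles of the iterate, the Hessian, and the inverse Hessian. Superscripts label independent copies. On each right-hand side below, distinct symbols are produced by separate recursive calls with fresh Gaussian draws. Given $\tau>0$ and a univariate polynomial $\psi(t)=\sum_jc_jt^j$, set

$$T_0\sim\mathcal N(0,\tau^2d^{-1/2}I_d),\qquad H_\ell=\nabla F\langle T_\ell^{(1)},\ldots,T_\ell^{(D)}\rangle,\qquad P_0=\sum_jc_jH_0^{(1)}\cdots H_0^{(j)},\tag{5}$$

$$T_{\ell+1}=\frac1D\sum_{i=1}^DT_\ell^{(i)}-P_\ell\,F\langle T_\ell^{(1)},\ldots,T_\ell^{(D)}\rangle,\tag{6}$$

$$P_{\ell+1}=P_\ell^{(1)}+P_\ell^{(2)}-P_\ell^{(1)}H_{\ell+1}P_\ell^{(2)}.\tag{7}$$

If all copies were identical, (6) and (7) would be the iteration of Ulm and Hald.

> **Algorithm 1: Decoupled Newton Search**
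>
> **Input:** pilot sample; tuning constants $(t_s,q_s)_{s\le S}$, $\tau$, and $\psi$; depth $\ell_*$; number of trials $N$.
>
> 1. Compute the coefficients of $\hat g$ and $F$.
> 2. Run $N$ independent trials. Each returns one draw $\theta^*$ of $T_{\ell_*}$.
> 3. Among the draws in $\Theta$, let $\tilde\theta$ be one with the smallest $\|\hat g\|$. If there is none, set $\tilde\theta=0$.
>
> **Output:** $\tilde\theta$ and, if desired, all the draws.

To see why decoupling helps, measure a random vector $\xi$ by

$$\|\xi\|_\star=\|\mathbb E[\xi\xi']\|_F^{1/2}.\tag{8}$$

For a constant vector this is the Euclidean norm. The draw $T_0$, however, has Euclidean length near $\tau d^{1/4}$, while $\|T_0\|_\star=\tau$. We show that the multilinear maps $F_k$ are bounded in this norm, uniformly in the dimensions, whenever their arguments are independent.

The local convergence proof for Newton's method then applies when the Gaussian draws are centered at a solution. Only about $\log\log d$ levels are needed, so a trial uses polylogarithmically many draws. Centering a draw at zero instead lowers the success probability by a factor $e^{-O(\sqrt d)}$.

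## 3. Finite-Sample Theory

Both assumptions below involve constants $b>0$ and $L<\infty$.

**Assumption 1 (Tails of the Regressors).** $\mathbb E[\exp(8b\|X\theta\|)]\le L$ for every $\theta\in\Theta$.

**Assumption 2 (Conditional Smoothness).** The function $\bar\rho(X,t)=\int\rho(z,t)\,\mathbb P(dz\mid X)$ is three times continuously differentiable in $t$. For each unit vector $\lambda\in\mathbb R^m$ there is an envelope $U_\lambda(z)$ with $\mathbb E[U_\lambda^2]\le L$ such that, almost surely,

$$|\lambda'\rho(z,t)|+|\partial_t^\alpha\lambda'\bar\rho(X,t)|\le U_\lambda(z)\,e^{b\|t\|}\qquad\text{for all }t\in\mathbb R^J\text{ and }|\alpha|\le3.$$

Assumption 1 restricts only the tails of linear combinations of the regressors. It permits discrete regressors, mixtures, and arbitrary dependence across coordinates. Sub-Gaussian regressors satisfy it for every $b$. Sub-exponential regressors satisfy it for small $b$, which is enough when $\rho$ and the derivatives of $\bar\rho$ grow polynomially.

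When $\rho$ is an instrument vector $w$ times a bounded residual with three bounded continuous derivatives, Assumption 2 only asks that $\|\mathbb E[ww']\|$ be bounded. The assumption also allows discontinuous moments. In IVQR it holds if, in addition, the density of the outcome given regressors and instruments is bounded and has two bounded continuous derivatives.

For $\mu\in(0,1)$, define the set of *regular stationary points*

$$\mathcal S_\mu=\{\theta:\ \|\theta\|\le R-1,\ \nabla Q(\theta)=0,\ \text{all eigenvalues of }\nabla^2Q(\theta)\text{ have absolute value at least }\mu\}.$$

At a root of $g$, the Hessian equals $G'G$, where $G=\nabla g$. For a root, the eigenvalue requirement is therefore the usual rank condition. Let $\mathbb P^*$ denote probability over the Gaussian draws, given the data.

**Theorem 1 (Global Search).** *Let Assumptions 1 and 2 hold, and fix $\mu,\varepsilon\in(0,1)$. There are tuning constants and a constant $C$, depending only on $(J,R,b,L,\mu,\varepsilon)$, and a depth $\ell_*\le\log_2\log d+C$, with the following properties. Put*

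$$N_d=\exp\{C\sqrt d\,(\log d)^C\}.$$

*One trial of Algorithm 1 costs at most $p^C$ operations. There is an event $E$, determined by the pilot sample, with $\mathbb P(E^c)\le p^Cn_0^{-1/3}$. On $E$, $\sup_{\theta\in\Theta}\|\hat g(\theta)-g(\theta)\|\le\varepsilon$, and*

$$\mathbb P^*\big(\|\theta^*-\theta^\dagger\|\le\varepsilon\big)\ge1/N_d\qquad\text{for every }\theta^\dagger\in\mathcal S_\mu.$$

The number of moments affects the cost of a trial and the size of the pilot sample, but it does not enter $N_d$. Repeating the trial gives the next result. The constant $C_0$ comes from Lemma 2 and depends only on $(J,R,b,L)$.

**Corollary 1.** *Under the conditions of Theorem 1, the constants can be chosen so that the following also hold.*

*(i) The set $\mathcal S_\mu$ has at most $N_d$ elements.*

*(ii) Let $\alpha\in(0,1)$, $n_0\ge(2p^C/\alpha)^3$, and $N\ge N_d\log(2N_d/\alpha)$. With probability at least $1-\alpha$, the event $E$ occurs and every point of $\mathcal S_\mu$ is within $\varepsilon$ of some draw.*

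*(iii) If $\mathcal S_\mu$ contains a global minimizer of $Q$ on $\Theta$, then on the event in (ii),*

$$\|g(\tilde\theta)\|\le\min_{\theta\in\Theta}\|g(\theta)\|+(2+C_0)\varepsilon.$$

Part (iii) does not require the minimum to be zero, so it covers misspecified models. It concerns the population criterion and thus does not conflict with the hardness of minimizing an arbitrary sample criterion.

**Remark 1 (Specification Testing).** Chen et al. (2026) point out that a rejection by their $J$-test may be caused by false moment restrictions or by an optimizer that stopped at the wrong point. Corollary 1 separates these causes at resolution $\varepsilon$. If $\mathcal S_\mu$ contains a root, then $\|\hat g(\tilde\theta)\|\le(1+C_0)\varepsilon$ with probability at least $1-\alpha$. A larger value rejects the existence of such a root at level $\alpha$, with optimization failure included in that level.

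**Remark 2 (Comparison with Barak, Kothari, and Steurer, 2017).** With Gaussian regressors, a quadratic residual, and quadratic instruments, the moment conditions can state that $\theta\theta'$ lies in a given subspace. That is essentially their problem. They need no condition on the Hessian, and we claim no improvement in this special case. Theorem 1 reaches the same exponent for general smooth residuals, arbitrary light-tailed designs, and nonzero minima. It uses no semidefinite program, and a trial needs only polynomial memory.

## 4. Efficient Estimation

We now impose the classical GMM conditions, with constants that are uniform in the dimensions. Write $G_o=\nabla g(\theta_o)$ and $\Omega_o=\mathbb E[g(z,\theta_o)g(z,\theta_o)']$.

**Assumption 3 (Identification and Moments).** The following hold for all $\theta\in\Theta$ and all unit vectors $\lambda\in\mathbb R^m$.

(A3.1) $\|\theta_o\|\le R-1$, $g(\theta_o)=0$, and $\|g(\theta)\|^2\ge\mu\|\theta-\theta_o\|^2$.

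(A3.2) $\Omega_o\succeq\mu I_m$, $\mathbb E[\{\lambda'g(z,\theta_o)\}^4]\le L$, and $\mathbb E[\{\lambda'(g(z,\theta)-g(z,\theta_o))\}^2]\le L\|\theta-\theta_o\|^{1/2}$.

Condition (A3.1) combines global identification with the rank condition $G_o'G_o\succeq\mu I_d$. It puts no lower bound on the gradient of $Q$ and allows spurious local minima. The exponent $1/2$ in (A3.2) accommodates indicator functions.

The refinement is a $k$-step procedure in the manner of Robinson (1988) and Zhu (2018). Its stages use disjoint parts of a sample of size $n$.

1. Run Algorithm 1 with $n_0=\lceil n^{1/2}\rceil$ and $N=\lceil N_d\log n\rceil$, keeping only $\tilde\theta$.
2. From $\tilde\theta$, take $\lceil\log_2n\rceil$ steps $\theta\leftarrow\theta-(\hat G'\hat G)^{-1}\hat G'\bar g(\theta)$. At each step, $\bar g$ averages the moments over a new batch of size $n_1=\lceil n^{0.9}\rceil$, and $\hat G$ is its forward-difference Jacobian with increment $n^{-0.22}$. Call the result $\check\theta$.
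3. On one more batch of size $n_1$, compute $\hat G$ and the sample second-moment matrix $\hat\Omega$ of the moments at $\check\theta$. Let $\bar g_*$ average the moments over all remaining observations, and return

$$\hat\theta=\check\theta-\hat\Gamma\,\bar g_*(\check\theta),\qquad\hat\Gamma=(\hat G'\hat\Omega^{-1}\hat G)^{-1}\hat G'\hat\Omega^{-1}.\tag{9}$$

If a required inverse does not exist, return zero.

**Theorem 2 (Efficiency from Identification).** *Let Assumptions 1–3 hold with fixed $(J,R,b,L,\mu)$. There are $\varepsilon>0$ and $C'<\infty$, depending only on these constants, such that the following hold whenever $n\to\infty$ with $n\ge p^{C'}$. Put $V_o=(G_o'\Omega_o^{-1}G_o)^{-1}$.*

*(i) The estimator has the efficient GMM expansion*

$$\Big\|\sqrt n(\hat\theta-\theta_o)+V_oG_o'\Omega_o^{-1}\frac1{\sqrt n}\sum_{i=1}^ng(z_i,\theta_o)\Big\|\overset{p}{\to}0.$$

*(ii) For any nonrandom unit vectors $c=c_n$, $\sqrt n\,c'(\hat\theta-\theta_o)/(c'V_oc)^{1/2}\overset{d}{\to}\mathcal N(0,1)$. The same holds with $(\hat G'\hat\Omega^{-1}\hat G)^{-1}$ in place of $V_o$.*

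*(iii) The procedure reads the data once, evaluates $\rho$ a total of $n\{1+o(1)\}$ times, and stores at most $p^{C'}$ numbers. It uses $O(np+p^{C'}N_d\log n)$ other operations.*

The search enters the total cost additively. Only the polynomial surrogate is used during the search, so no trial touches the data.

## 5. Examples and Lower Bounds

The next theorem shows that the class is hard for ordinary restarts, and it indicates how far Corollary 1 can be strengthened.

**Theorem 3.** *Take $J=1$, $R=2$, $b=1$, and $\mu=1/2$. For a universal constant $L$, the following hold.*

*(i) For every $d$ there is a model with $m=d+1$ that satisfies Assumptions 1–3 and has a spurious local minimum. Start gradient descent on $Q$ from any rotation-invariant distribution on $\Theta$, with step sizes in $(0,1]$ that sum to infinity. It converges to the spurious minimum with probability at least $1-2e^{-d/512}$.*

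*(ii) When $d$ is a power of $4$, there is a model with Gaussian regressors and $m=d^2+1$ that satisfies Assumptions 1 and 2, and in which $\mathcal S_\mu$ contains at least $d^{(\log_2d)/4}$ roots of $g$.*

*(iii) For every $d$ there is a model with $m=d$ and $\mathbb E[X'X]=I_d$ that satisfies Assumption 2, and in which $\mathcal S_\mu$ contains at least $3^d$ roots of $g$.*

By part (i), one overidentifying restriction is enough to make ordinary restarts exponentially slow, even without sampling noise. By part (ii), $N_d$ in Corollary 1 cannot be replaced by a polynomial in $p$. By part (iii), the corollary fails if Assumption 1 is weakened to a bound on the variance. The regressors in that example are standardized dummies for $d$ mutually exclusive categories.

## 6. Conclusion

For index models with light-tailed regressors, the classical identification conditions already permit global computation of an efficient GMM estimator in time subexponential in the number of parameters. The gain comes from applying the U-statistic principle to the iterates.

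This is a complexity result. Its constants arise from polynomial approximation, may be very large, and have not been computed, so we make no claim about practical speed. We have not determined the optimal order, and a wide gap remains between Theorem 3(ii) and $N_d$. The theorems also do not cover weak identification, degenerate minima, or a growing number of indices.

## Appendix A. Proofs of Main Results

These proofs use the lemmas stated in Appendix B.

### A.1 Proof of Theorem 1

Decreasing $\varepsilon$ only strengthens the conclusion, so assume $\varepsilon<\mu/C_0$. Choose $\delta\in(0,1)$ so small that $r=2C_0\delta/\mu$ satisfies

$$r\le\varepsilon/2,\qquad C_0(\delta+r)\le\mu/2.$$

Take the nodes and polynomials from Lemma 1 and the event $E$ from Lemma 2. That lemma bounds $\mathbb P(E^c)$, and on $E$ it gives $\sup_\Theta\|\hat g-g\|\le C_0\delta\le\varepsilon$. Fix a pilot sample in $E$ and a point $\theta^\dagger\in\mathcal S_\mu$.

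*A nearby zero of $F$.* Put $H^\dagger=\nabla^2Q(\theta^\dagger)$. By Lemma 2, $\|F(\theta^\dagger)\|\le C_0\delta$, and

$$\|\nabla F(\theta)-H^\dagger\|\le C_0(\delta+r)\le\mu/2\qquad\text{whenever }\|\theta-\theta^\dagger\|\le r.$$

On this ball, the map $\theta\mapsto\theta-(H^\dagger)^{-1}F(\theta)$ is $1/2$-Lipschitz and moves the center by at most $r/2$. It therefore has a fixed point $v$ in the ball. Thus $F(v)=0$, $\|v-\theta^\dagger\|\le\varepsilon/2$, and $\|v\|\le R$. The eigenvalues of $\nabla F(v)$ have absolute values in $[\mu/2,2C_0]$.

*Draws centered at $v$.* By Lemma 4, Lemma 5 applies to $F$. Take $\tau$ and $\psi$ from Lemma 5; they depend on neither $v$ nor the sample. Let $\ell_*$ be the least $\ell$ with $2^{-2^\ell}\le\varepsilon d^{-1/4}/4$. Then $2^{\ell_*}\le2\log_2(4d^{1/4}/\varepsilon)$.

Let $\mathbb P_v$ be the law of a trial in which every Gaussian draw has mean $v$ instead of zero. Lemma 5 and (B.2) give

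$$\mathbb E_v\|T_{\ell_*}-v\|^2\le\sqrt d\,\|T_{\ell_*}-v\|_\star^2\le\varepsilon^2/16.$$

By Markov's inequality, the event $A=\{\|T_{\ell_*}-\theta^\dagger\|\le\varepsilon\}$ has $\mathbb P_v(A)\ge3/4$.

*The number of draws.* Let $a_\ell$ be the larger of the numbers of Gaussian vectors used by $T_\ell$ and by $P_\ell$. Then $a_0$ is a constant. By (6), $T_{\ell+1}$ uses at most $(D+1)a_\ell$ vectors. By (7), $P_{\ell+1}$ uses at most $\{2+D(D+1)\}a_\ell$. Hence $a_{\ell+1}\le(D+1)^2a_\ell$, and a trial uses a fixed number $M\le C(\log d)^C$ of Gaussian vectors.

The recursion has $O(M)$ calls. Each evaluates polynomials of bounded degree and multiplies $d\times d$ matrices, so a trial costs at most $p^C$.

*Change of measure.* The likelihood ratio of the $M$ draws satisfies

$$\mathbb E^*[(d\mathbb P_v/d\mathbb P^*)^2]=\exp(M\sqrt d\,\|v\|^2/\tau^2).$$

By the Cauchy–Schwarz inequality,

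$$\mathbb P^*(A)\ge\mathbb P_v(A)^2\exp(-M\sqrt d\,R^2/\tau^2)\ge\tfrac9{16}\exp(-M\sqrt d\,R^2/\tau^2).$$

This is at least $1/N_d$ once $C$ is large enough. ∎

### A.2 Proof of Corollary 1

As above, assume $\varepsilon<\mu/C_0$. Suppose that two points of $\mathcal S_\mu$ are at distance $s>0$. Expanding $\nabla Q$ around one of them gives $0\ge\mu s-C_0s^2/2$, so $s\ge2\mu/C_0>2\varepsilon$.

Take $n_0$ large enough that $E$ is nonempty, and fix a sample in $E$. The events $\{\|\theta^*-\theta^\dagger\|\le\varepsilon\}$, for $\theta^\dagger\in\mathcal S_\mu$, are disjoint. Each has probability at least $1/N_d$, which proves (i).

Under the conditions of (ii), $\mathbb P(E^c)\le\alpha/2$. On $E$, the probability that the trials miss some point of $\mathcal S_\mu$ is at most $N_d\exp(-N/N_d)\le\alpha/2$. This proves (ii).

For (iii), let $\theta^*$ be a draw within $\varepsilon$ of a global minimizer $\theta^\dagger\in\mathcal S_\mu$. Then $\theta^*\in\Theta$, and

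$$\|\hat g(\tilde\theta)\|\le\|\hat g(\theta^*)\|\le\|g(\theta^\dagger)\|+(1+C_0)\varepsilon.$$

Finally, $\|g(\tilde\theta)\|\le\|\hat g(\tilde\theta)\|+\varepsilon$. ∎

### A.3 Proof of Theorem 2

We take $C'$ so large that each of the finitely many expressions of the form $p^an^{-a'}$ below, with $a'>0$, tends to zero at a polynomial rate.

*Stage 1.* Put $c_1=\sqrt\mu/(8C_0)$, and choose $\varepsilon$ with $(2+C_0)\varepsilon\le\sqrt\mu\,c_1$. Condition (A3.1) implies $\theta_o\in\mathcal S_\mu$. By Theorem 1, with probability at least $1-p^Cn^{-1/6}-1/n$, the event $E$ occurs and some draw is within $\varepsilon$ of $\theta_o$. The argument for Corollary 1(iii) and (A3.1) then give $\|\tilde\theta-\theta_o\|\le c_1$.

*Stage 2.* By (A3.2), $\mathbb E\|g(z,\theta)\|^2\le Cm$ on $\Theta$. Consider a step that starts at $\theta$ with $e=\|\theta-\theta_o\|\le c_1$. For large $n$, its $d+1$ evaluation points lie in $\Theta$, and its batch is independent of them. By Chebyshev's inequality, $\|\bar g-g\|\le n^{-0.43}$ at all these points, except with conditional probability at most $Cp^2n^{-0.04}$. These exceptional probabilities sum to $o(1)$ over all batches.

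Outside the exceptional events, for large $n$,

$$\|\hat G-\nabla g(\theta)\|\le C\sqrt d\,(n^{-0.22}+n^{-0.21})\le n^{-0.2}.$$

Hence $\|\hat G-G_o\|\le\sqrt\mu/2$, and the smallest singular value of $\hat G$ is at least $\sqrt\mu/2$. The next error is $(\hat G'\hat G)^{-1}\hat G'\{\hat G(\theta-\theta_o)-\bar g(\theta)\}$. Its norm is at most

$$2\mu^{-1/2}\big(C_0e^2+n^{-0.2}e+n^{-0.43}\big)\le e/2+2\mu^{-1/2}n^{-0.43}.$$

By induction, the iterates remain within $c_1$ of $\theta_o$, and $\|\check\theta-\theta_o\|\le Cn^{-0.43}$ with probability approaching one.

*Stage 3.* The same bounds give $\|\hat G-G_o\|=O_p(n^{-0.2})$. By (A3.2) and the Cauchy–Schwarz inequality,

$$\|\hat\Omega-\Omega_o\|=O_p\big(m\|\check\theta-\theta_o\|^{1/4}+mn_1^{-1/2}\big)=O_p(mn^{-0.1}).$$

The singular values of $G_o$ and $\Omega_o$ are bounded above and below. With $\Gamma_o=V_oG_o'\Omega_o^{-1}$, it follows that $\|\Gamma_o\|\le C$ and $\|\hat\Gamma-\Gamma_o\|=O_p(mn^{-0.1})$. Since $\hat\Gamma\hat G=I_d$,

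$$\hat\theta-\theta_o=\hat\Gamma\{\hat G(\check\theta-\theta_o)-g(\check\theta)\}-\hat\Gamma\{\bar g_*(\check\theta)-g(\check\theta)-\bar g_*(\theta_o)\}-\hat\Gamma\bar g_*(\theta_o).$$

The first term is $O_p(n^{-0.63})$. The final block is independent of $\check\theta$, so (A3.2) makes the second term $O_p(m^{1/2}n^{-0.6})$.

In the third term, replacing $\hat\Gamma$ by $\Gamma_o$ changes it by $O_p(m^{3/2}n^{-0.6})$. The final block omits $O(n^{0.9}\log n)$ observations. Replacing $\bar g_*(\theta_o)$ by the full-sample average therefore changes the term by $O_p((m\log n)^{1/2}n^{-0.55})$. All these errors are $o_p(n^{-1/2})$, which proves (i).

The variable $c'\Gamma_og(z,\theta_o)$ has mean zero and a bounded fourth moment. Its variance $c'V_oc$ is bounded away from zero. Lyapunov's theorem and the consistency of $\hat G$ and $\hat\Omega$ in operator norm give (ii).

For (iii), the pilot sample and the batches use $O(n^{1/2}+dn^{0.9}\log n)=o(n)$ evaluations and $o(n)$ other operations. The final block uses one evaluation and $O(p)$ operations per observation. The trials cost $O(p^CN_d\log n)$. Every quantity computed directly from the data is a running average, so no observation has to be stored. ∎

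### A.4 Proof of Theorem 3

In each example, $X=x'$.

*Part (i).* Let $x\sim\mathcal N(0,I_d)$ and $\nu\sim\mathcal N(0,I_{d+1})$ be independent, and let $a$ be a unit vector. Put $y_k=\mathrm{He}_k(a'x)/k!$, where $\mathrm{He}_k$ is the $k$th Hermite polynomial. With $z=(x,y_3,y_4,\nu)$, define

$$\rho(z,t)=\big(x(t-y_4t^3),\ 1-y_3t^3\big)+\nu.$$

Gaussian moment bounds give Assumptions 1 and 2 and the two moment conditions in (A3.2). The term $\nu$ ensures $\Omega_o\succeq I_m$. Writing $s=a'\theta$, Gaussian integration by parts gives

$$g(\theta)=(\theta-s^3a,\ 1-s^3).$$

Thus $g(a)=0$ and $[\,I_d\ \ {-a}\,]\,g(\theta)=\theta-a$. The matrix in brackets has norm $\sqrt2$, so (A3.1) holds with $\theta_o=a$ and $\mu=1/2$.

The gradient is $\nabla Q(\theta)=\theta-(3s^2+4s^3-6s^5)a$. Hence the origin is a strict local minimum, with $Q(0)=1/2$. For $|s|\le1/8$, we have $|3s^2+4s^3-6s^5|\le|s|/2$. In that region, a step of size $\gamma\le1$ multiplies $|s|$ by at most $1-\gamma/2$, and it multiplies the component orthogonal to $a$ by $1-\gamma$. Every start with $|s|\le1/8$ therefore converges to the origin.

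For $u$ uniform on the unit sphere, $\mathbb P(|a'u|>t)\le2e^{-dt^2/2}$. Since $R=2$, taking $t=1/16$ gives the claim.

*Part (ii).* Write $d=2^k$ with $k$ even, and index the coordinates by $\mathbb F_2^k$. Let $x\sim\mathcal N(0,I_d)$ and $h_{i,j}=x_ix_j-\mathbf 1\{i=j\}$. Take $\rho(z,t)=w(t^2-1)$, where $w$ consists of the constant $1$ and the variables $(h_{i,j}-h_{i,i+j})/2$.

A linear combination of these variables with unit coefficient vector has the form $x'\Lambda x-\operatorname{tr}\Lambda$ with $\|\Lambda\|_F\le1$. It has mean zero and variance at most $2$. Hence Assumptions 1 and 2 hold. The moments are

$$\|\theta\|^2-1\qquad\text{and}\qquad\theta_i(\theta_j-\theta_{i+j}),\quad i,j\in\mathbb F_2^k.$$

For each linear subspace $V\subseteq\mathbb F_2^k$, the unit vector $\theta=\mathbf 1_V/\sqrt{|V|}$ is a root. At this root, the derivative in a direction $u$ has entries

$$2\theta'u\qquad\text{and}\qquad u_i(\theta_j-\theta_{i+j})+\theta_i(u_j-u_{i+j}).$$

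The entries with $i\notin V$ have sum of squares $2\sum_{i\notin V}u_i^2$. Those with $i,j\in V$ have sum of squares $2\sum_{j\in V}u_j^2-2(\theta'u)^2$. Adding $4(\theta'u)^2$ gives $\|Gu\|^2\ge2\|u\|^2$, so the root belongs to $\mathcal S_\mu$.

The graphs of the linear maps from $\mathbb F_2^{k/2}$ to itself are $2^{k^2/4}=d^{k/4}$ distinct subspaces.

*Part (iii).* Let $x$ be $\sqrt d$ times a uniformly chosen coordinate vector, and let $\rho(z,t)=x\sin(\pi t)$. Then $\mathbb E[xx']=I_d$, and Assumption 2 holds with $U_\lambda$ proportional to $|\lambda'x|$. The moments are $g_j(\theta)=d^{-1/2}\sin(\pi\sqrt d\,\theta_j)$. Every point of $d^{-1/2}\{-1,0,1\}^d$ is a root of norm at most one, at which $G'G=\pi^2I_d$. ∎

## Appendix B. Technical Setup and Supporting Lemmas

### B.1 Setup

For a square-integrable random vector, definition (8) is equivalent to

$$\|\xi\|_\star=\sup\big\{(\mathbb E[\xi'\Phi\xi])^{1/2}:\ \Phi\succeq0,\ \|\Phi\|_F\le1\big\}.\tag{B.1}$$

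This is a supremum of seminorms, so the triangle inequality holds without any independence. For a constant matrix $A$, $\|A\xi\|_\star\le\|A\|\|\xi\|_\star$. If $\xi\in\mathbb R^d$ and $\eta$ are independent, then

$$\mathbb E\|\xi\|^2\le\sqrt d\,\|\xi\|_\star^2,\qquad\|\xi\otimes\eta\|_\star=\|\xi\|_\star\|\eta\|_\star.\tag{B.2}$$

The first relation compares a trace with a Frobenius norm. The second holds because the second-moment matrix of $\xi\otimes\eta$ is a Kronecker product.

For a random matrix $A$, let $\|A\|_\star$ be the supremum of $\|A\xi\|_\star$ over random vectors $\xi$ that are independent of $A$ and satisfy $\|\xi\|_\star\le1$. Equivalently,

$$\|A\|_\star^2=\sup\big\{\|\mathbb E[A\Sigma A']\|_F:\ \Sigma\succeq0,\ \|\Sigma\|_F\le1\big\}.$$

This is a norm, and it equals $\|A\|$ when $A$ is constant. If $A$ is independent of a random vector or matrix $B$, then $\|AB\|_\star\le\|A\|_\star\|B\|_\star$.

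### B.2 Key Lemmas

The first two lemmas justify the polynomial surrogate.

**Lemma 1.** *For each $\delta>0$ there are nodes $t_1,\ldots,t_S$ and polynomials $q_1,\ldots,q_S$, depending only on $(J,b,\delta)$, with the following property. If $\phi\in C^3(\mathbb R^J)$ and $|\partial^\alpha\phi(t)|\le e^{b\|t\|}$ for all $t$ and $|\alpha|\le3$, then*

$$\Big|\partial^\alpha\Big(\phi-\sum_s\phi(t_s)q_s\Big)(t)\Big|\le\delta e^{2b\|t\|}\qquad\text{for all }t\text{ and }|\alpha|\le2.$$

Expand each $q_s$ into monomials, and write $\hat g(\theta)=\sum_{k=0}^K\hat A_k\theta^{\otimes k}$ and $A_k=\mathbb E[\hat A_k]$. Viewed as a tensor of order $k+1$, $A_k$ is a fixed finite linear combination of the tensors

$$\mathbb E[\rho(z,t_s)\otimes x_{j_1}\otimes\cdots\otimes x_{j_k}].\tag{B.3}$$

**Lemma 2.** *Let Assumptions 1 and 2 hold. There is $C_0\ge1$, depending only on $(J,R,b,L)$, with the following properties.*

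*(i) On $\Theta$, the derivatives of $g$ and $Q$ of orders $0$ to $3$ have operator norms at most $C_0$.*

*(ii) Let $\delta\in(0,1)$, and construct $\hat g$ from Lemma 1. There is an event $E$ with $\mathbb P(E^c)\le p^Cn_0^{-1/3}$, where $C$ depends only on $(J,R,b,L,\delta)$, on which $\max_k\|\hat A_k-A_k\|_F\le1$. On $E$, the derivatives of $\hat g-g$ and $\hat Q-Q$ of orders $0$ to $2$ have operator norms at most $C_0\delta$ throughout $\Theta$.*

The next lemma is the central estimate. It is the reason that no restriction on dependence among the regressors is needed.

**Lemma 3.** *Let $Z_0,\ldots,Z_k$ be arbitrarily dependent random vectors. Suppose that $\|u'Z_l\|_{L^{r_l}}\le\kappa_l\|u\|$ for all $u$, where $r_l\ge2$ and $\sum_l1/r_l\le1$. Define the multilinear map*

$$\mathcal T[u_1,\ldots,u_k]=\mathbb E\Big[Z_0\prod_{l=1}^kZ_l'u_l\Big].$$

*Then, for independent square-integrable random vectors $\xi_1,\ldots,\xi_k$,*

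$$\|\mathcal T[\xi_1,\ldots,\xi_k]\|_\star\le\kappa_0\kappa_1\cdots\kappa_k\prod_{l=1}^k\|\xi_l\|_\star.$$

**Lemma 4.** *Under the conditions of Lemma 2(ii), fix a pilot sample in $E$. There is a constant $B_0$, depending only on $(J,R,b,L,\delta)$, such that the symmetric coefficients of $F$ satisfy*

$$\|F_k[\xi_1,\ldots,\xi_k]\|_\star\le B_0\prod_{l=1}^k\|\xi_l\|_\star\tag{B.4}$$

*for all $k\le D$ and all independent square-integrable $\xi_1,\ldots,\xi_k$.*

The last lemma makes no use of the index structure. It applies to any polynomial criterion whose gradient satisfies (B.4).

**Lemma 5.** *Let $F$ be the gradient of a polynomial, with $\deg F\le D$, and suppose that (B.4) holds. There are $\tau>0$ and a polynomial $\psi$, depending only on $(D,B_0,R,\mu,C_0)$, with the following property. Suppose that $\|v\|\le R$, that $F(v)=0$, and that the eigenvalues of $\nabla F(v)$ have absolute values in $[\mu/2,2C_0]$. If every Gaussian draw in (5)–(7) has law $\mathcal N(v,\tau^2d^{-1/2}I_d)$, then*

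$$\|T_\ell-v\|_\star\le2^{-2^\ell}\qquad\text{for all }\ell\ge0.$$

## Appendix C. Proofs of Lemmas

### C.1 Proof of Lemma 1

We make four successive approximations. Each changes the function and its first two derivatives by at most $(\delta/4)e^{2b\|t\|}$, uniformly in $\phi$.

First, let $\beta$ be a smooth probability density supported on $[-1,1]$, and put $\beta_h(t)=\prod_jh^{-1}\beta(t_j/h)$. Replacing $\phi$ by $\int\phi(y)\beta_h(t-y)\,dy$ causes an error of at most $Che^{b\|t\|}$, by the bounds on the derivatives of $\phi$. Fix $h\le1$ small.

Second, restrict the integral to $[-M,M]^J$. This has no effect unless $\|t\|\ge M-1$. There the error is at most $C_he^{b\|t\|}\le C_he^{-b(M-1)}e^{2b\|t\|}$. Fix $M$ large.

Third, replace the integral by a Riemann sum $\sum_s\phi(t_s)\Delta^J\beta_h(t-t_s)$ of mesh $\Delta$. On the cube, $y\mapsto\phi(y)\partial^\alpha\beta_h(t-y)$ is Lipschitz uniformly in $t$ and $\phi$. The error is at most $C_{h,M}\Delta$. Fix $\Delta$ small.

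Fourth, replace each of the finitely many functions $\Delta^J\beta_h(\cdot-t_s)$ by a polynomial. Put $a=b/\sqrt J$. The functions $t^ke^{-a|t|}$, $k\ge0$, span a dense subspace of the continuous functions on $\mathbb R$ that vanish at infinity. Indeed, suppose that a finite signed measure $\sigma$ annihilates them. The Fourier transform of $e^{-a|t|}\sigma(dt)$ is analytic in a strip and has all derivatives zero at the origin, so $\sigma=0$. Density follows from the Hahn–Banach theorem.

For a smooth compactly supported univariate $f$ and any $\delta'>0$, we can therefore approximate $f''$ by a polynomial within $\delta'e^{a|t|}$. Integrating twice gives a polynomial that approximates $f$ and its first two derivatives within $C\delta'e^{a|t|}$. Each $\beta_h(\cdot-t_s)$ is a product of $J$ such functions. The product of their approximations has error at most $C\delta'e^{a\sum_j|t_j|}\le C\delta'e^{b\|t\|}$. The values $\phi(t_s)$ are bounded, so a small $\delta'$ completes the construction. ∎

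### C.2 Proof of Lemma 2

By Assumption 1, every moment of $\|Xu\|$ is bounded uniformly over unit vectors $u$. We have $g(\theta)=\mathbb E[\bar\rho(X,X\theta)]$. For unit vectors $\lambda,u_1,\ldots,u_j$ and $j\le3$, differentiation under the expectation gives

$$|\lambda'\nabla^jg(\theta)[u_1,\ldots,u_j]|\le C\,\mathbb E\Big[U_\lambda e^{b\|X\theta\|}\prod_l\|Xu_l\|\Big]\le C.$$

The last step is Hölder's inequality, with exponent $2$ for $U_\lambda$ and exponent $8$ for each other factor. Convexity of $\theta\mapsto e^{b\|X\theta\|}$ supplies a local dominating function for the differentiation. The product rule then gives the bounds for $Q$, which proves (i).

Put $\tilde g=\mathbb E[\hat g]$, so that $\tilde g(\theta)=\sum_s\mathbb E[\bar\rho(X,t_s)q_s(X\theta)]$. Apply Lemma 1 to $\lambda'\bar\rho(X,\cdot)/U_\lambda$, read as zero when $U_\lambda=0$. For $j\le2$,

$$|\lambda'\nabla^j(\tilde g-g)(\theta)[u_1,\ldots,u_j]|\le C\delta\,\mathbb E\Big[U_\lambda e^{2b\|X\theta\|}\prod_l\|Xu_l\|\Big]\le C\delta.$$

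Here the Hölder exponents are $2,4,8,8$, and the constant does not depend on $\delta$.

Let $\delta'=\delta/\sum_{k=0}^K(k+1)^2R^k$, and define $E=\{\max_k\|\hat A_k-A_k\|_F\le\delta'\}$. On $E$, the derivatives of $\hat g-\tilde g$ of orders $0$ to $2$ have norm at most $\delta$ on $\Theta$. This gives the bounds for $\hat g-g$, and the product rule gives those for $\hat Q-Q$.

It remains to bound $\mathbb P(E^c)$. Each entry of $\hat A_k$ is an average of i.i.d. variables with a bounded moment of order $3/2$, by Hölder's inequality. For independent centered variables, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iY_i|^{3/2}\le2\sum_i\mathbb E|Y_i|^{3/2}$. Each entry of $\hat A_k-A_k$ therefore has mean absolute value at most $Cn_0^{-1/3}$. Summing over the $md^k$ entries and applying Markov's inequality gives the bound. ∎

### C.3 Proof of Lemma 3

Let $(\tilde Z_0,\ldots,\tilde Z_k)$ be an independent copy of $(Z_0,\ldots,Z_k)$. Fix $l$ and a matrix $\Phi$ with rows $\Phi_i'$. Conditioning on $\tilde Z_l$, and then using the triangle inequality in $L^{r_l/2}$, we obtain

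$$\|Z_l'\Phi\tilde Z_l\|_{L^{r_l}}\le\kappa_l\,\big\|\,\|\Phi\tilde Z_l\|\,\big\|_{L^{r_l}}\le\kappa_l\Big(\sum_i\|\Phi_i'\tilde Z_l\|_{L^{r_l}}^2\Big)^{1/2}\le\kappa_l^2\|\Phi\|_F.\tag{C.1}$$

Put $\Sigma_l=\mathbb E[\xi_l\xi_l']$ and $Y=\mathcal T[\xi_1,\ldots,\xi_k]$. In the quadratic form $Y'\Phi Y$, represent the first factor using the $Z_l$ and the second using the $\tilde Z_l$. Independence of the $\xi_l$ gives

$$\mathbb E[Y'\Phi Y]=\mathbb E\Big[(Z_0'\Phi\tilde Z_0)\prod_{l=1}^kZ_l'\Sigma_l\tilde Z_l\Big].$$

By Hölder's inequality and (C.1), the right side is at most $\kappa_0^2\|\Phi\|_F\prod_{l=1}^k\kappa_l^2\|\Sigma_l\|_F$. The claim follows from (B.1). ∎

### C.4 Proof of Lemma 4

View $\hat A_k$ as a tensor with one moment slot and $k$ parameter slots. Leave any one slot free, and contract the others with independent random vectors. We claim that the resulting vector has $\star$-norm at most a constant times the product of their $\star$-norms.

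For a tensor of the form (B.3), this is Lemma 3, with $Z_0$ equal to the vector in the free slot. Use exponent $2$ for $\rho(z,t_s)$ and exponent $2k$ for each regressor vector. Assumptions 1 and 2 supply the required bounds. Hence the claim holds for $A_k$.

The contraction of $\hat A_k-A_k$ is a linear map applied to the tensor product of the independent vectors. On $E$, this map has operator norm at most one. By (B.2), the claim holds for $\hat A_k-A_k$ as well, and thus for $\hat A_k$.

Now $F=(\nabla\hat g)'\hat g$. Consequently $F_k[\xi_1,\ldots,\xi_k]$ is a fixed finite linear combination of vectors of the following form, with $i\ge1$ and $i+j=k+1$. Contract the parameter slots of $\hat A_j$ with $j$ of the $\xi_l$, and call the result $\eta\in\mathbb R^m$. Then contract $\hat A_i$ with $\eta$ in its moment slot and with the remaining $i-1$ of the $\xi_l$ in all but one of its parameter slots.

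The vector $\eta$ is independent of those remaining $\xi_l$. Two applications of the claim give (B.4). ∎

### C.5 Proof of Lemma 5

Write $\mathcal H=\nabla F(v)$. This matrix is symmetric, with $\|\mathcal H\|\le2C_0$ and $\|\mathcal H^{-1}\|\le2/\mu$. All random quantities below are polynomials in Gaussian variables and so have finite moments. The constants $C$ and $C_1$ depend only on $(D,B_0,R,\mu,C_0)$.

*Expansion.* Let $\xi_1,\ldots,\xi_D$ be independent with $\|\xi_i\|_\star\le e\le1$, and let $\bar\xi$ be their average. Substitute $y_i=v+\xi_i$ into (4) and expand. Each index belongs to a fraction $k/D$ of the subsets of size $k$, so the linear terms sum to $\mathcal H\bar\xi$. Since $F(v)=0$,

$$F\langle v+\xi_1,\ldots,v+\xi_D\rangle=\mathcal H\bar\xi+\zeta.$$

Here $\zeta$ is a fixed finite linear combination of terms $F_k[\xi_{i_1},\ldots,\xi_{i_j},v,\ldots,v]$ with $j\ge2$ and distinct indices. The arguments of each term are independent, so (B.4) gives

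$$\|\zeta\|_\star\le Ce^2.\tag{C.2}$$

The coefficients of $\nabla F$ satisfy $(\nabla F)_k[y_1,\ldots,y_k]u=(k+1)F_{k+1}[y_1,\ldots,y_k,u]$. Apply the same expansion, with $u$ a further independent random vector. By the definition of the matrix norm,

$$\|\nabla F\langle v+\xi_1,\ldots,v+\xi_D\rangle-\mathcal H\|_\star\le Ce.\tag{C.3}$$

*One level.* Define

$$e_\ell=\max\{\|T_\ell-v\|_\star,\ \|P_\ell-\mathcal H^{-1}\|_\star\},$$

and suppose that $e_\ell\le1$. With $\xi_i=T_\ell^{(i)}-v$, recursion (6) becomes

$$T_{\ell+1}-v=-(P_\ell-\mathcal H^{-1})\mathcal H\bar\xi-P_\ell\zeta.$$

The matrix $P_\ell$ is independent of $(\bar\xi,\zeta)$, and $\|P_\ell\|_\star\le1+2/\mu$. By (C.2), $\|T_{\ell+1}-v\|_\star\le Ce_\ell^2$. If this bound is at most one, (C.3) gives $\|H_{\ell+1}-\mathcal H\|_\star\le Ce_\ell^2$.

Recursion (7) can be rewritten as

$$P_{\ell+1}-\mathcal H^{-1}=-(P_\ell^{(1)}-\mathcal H^{-1})\,\mathcal H\,(P_\ell^{(2)}-\mathcal H^{-1})-P_\ell^{(1)}(H_{\ell+1}-\mathcal H)P_\ell^{(2)}.$$

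The factors in each product are independent, so the right side has $\star$-norm at most $Ce_\ell^2$. Hence there is $C_1\ge1$, which does not depend on $\tau$ or $\psi$, such that

$$e_\ell\le1/C_1\quad\Longrightarrow\quad e_{\ell+1}\le C_1e_\ell^2.\tag{C.4}$$

*Initialization.* By the Weierstrass theorem, choose $\psi$ with $|\psi(t)-1/t|\le1/(4C_1)$ for $\mu/2\le|t|\le2C_0$. Then $\|\psi(\mathcal H)-\mathcal H^{-1}\|\le1/(4C_1)$.

We have $\|T_0-v\|_\star=\tau$. For $\tau\le1$, (C.3) gives $\|H_0-\mathcal H\|_\star\le C\tau$. Moreover,

$$H_0^{(1)}\cdots H_0^{(j)}-\mathcal H^j=\sum_{i=1}^j\mathcal H^{i-1}(H_0^{(i)}-\mathcal H)H_0^{(i+1)}\cdots H_0^{(j)},$$

and each product has independent factors. Thus $\|P_0-\psi(\mathcal H)\|_\star\le C_\psi\tau$, where $C_\psi$ depends only on $\psi$ and the earlier constants.

Choose $\tau\le1/(2C_1)$ with $C_\psi\tau\le1/(4C_1)$. Then $C_1e_0\le1/2$. By (C.4) and induction, $C_1e_\ell\le2^{-2^\ell}$ for every $\ell$. ∎
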